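\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\tp}{^\top}
\newcommand{\II}{\mathrm{II}}
\newcommand{\B}{\mathcal B}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
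\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{On the geodesic convexity and quasi-convexity\\ of squared distance functions on compact submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the compact submanifolds of Euclidean space on which squared distance functions have the convexity properties of the Rayleigh quotient. All sets of nearest points are geodesically convex if and only if the submanifold is isoparametric or is a focal manifold of an isoparametric submanifold. Equivalently, every squared distance function has only global local minimizers and is geodesically convex below the midpoint of its two lowest critical values. The midpoint is optimal on each of these manifolds. The sublevel sets stay convex up to the second critical value exactly on the products of non-simply connected irreducible symmetric R-spaces. We also determine the real flag manifolds on which this last property can be obtained by changing the metric.
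\end{abstract}

\section{Introduction}

This paper studies on which manifolds the convexity theory of quadratic functions on the sphere remains valid. Let $A$ be a symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and consider $q_A(x)=\lng Ax,x\rng$ on the unit sphere, with antipodal points identified. This function has three convexity properties. Its set of minimizers is geodesically convex. It is geodesically convex below the level $(\lambda_1+\lambda_2)/2$; see Shao and Chen \cite[Theorem 3]{SC}. Finally, its sublevel sets are convex up to the level $\lambda_2$, because they are cut out by elliptic cones. Ferreira, N\'emeth and Xiao \cite{FNX19,FNX20} built their conditions for spherical quasi-convexity on the last property. At the end of \cite{FNX20} they asked for a common framework covering other submanifolds of Euclidean space, noting that the answer should depend on the curvature and on the metric.

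The embedding $x\mapsto xx\tp$ suggests such a framework, since it turns $q_A$ into half the squared distance from $-A$, plus a constant. We therefore take a compact submanifold $M\subset\R^d$ and consider the quadratic functions
\[
f_a:M\to\R,\qquad f_a(x):=\tfrac12\|x-a\|^2,\qquad a\in\R^d .
\]
If $M$ lies in a sphere, these are the linear functions on $M$, up to constants. They include the objectives of the eigenvalue, singular value and Procrustes problems. The two lowest critical values $c_1\le c_2$ of $f_a$ replace $\lambda_1$ and $\lambda_2$. We find all manifolds $M$ on which the three properties hold, without assuming any symmetry of $M$.

Our main result, Theorem~\ref{th:main}, says that the minimizer sets of all $f_a$ are geodesically convex if and only if $M$ has constant principal curvatures. This is an intrinsic counterpart of the Bunt--Motzkin theorem, which identifies the closed sets whose nearest points are unique. The same manifolds are characterized by asking that local minimizers be global and that $f_a$ be convex below $c_1+\theta(c_2-c_1)$, for a fixed $\theta>0$. If some $\theta>0$ works, then $\theta=1/2$ works, and no larger value ever does. The third property is more restrictive. By Theorem~\ref{th:sym} it holds exactly on products of manifolds from nine explicit types. Theorem~\ref{th:flag} describes the role of the metric: a real flag manifold has the third property in some Riemannian metric if and only if the simple roots defining it have multiplicity one.

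In optimization, the closest earlier results that we know treat one manifold at a time. Besides the papers above, Alimisis and Vandereycken \cite{AV} proved that the block Rayleigh quotient on a Grassmannian is geodesically convex in a neighbourhood of the minimizer whose radius is of the order of the square root of the eigenvalue gap. In geometry, conditions on all the $f_a$ at once are the subject of the theory of taut submanifolds; see \cite{Ban,Cec,Wie}. Those conditions are invariant under M\"obius transformations, so they cannot force the principal curvatures to be constant. The submanifolds with constant principal curvatures were described in \cite{HOT,Ter85,Tho}, and the convexity of their sets of nearest points is essentially contained in \cite{HPT}. For hypersurfaces of spheres, our Proposition~\ref{pr:rigid} is close to the theorem that transnormal functions have isoparametric level sets \cite{Wan,Miy}. To our knowledge, the converse implications and the sharp threshold in Theorem~\ref{th:main}, and the classifications in Theorems~\ref{th:flag} and~\ref{th:sym}, are new.

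Section~\ref{sec:basic} fixes the notation and recalls the results that we use. Section~\ref{sec:convex} contains the proof of Theorem~\ref{th:main}. Quasi-convexity below the second critical value is studied in Section~\ref{sec:quasi}. Open problems are listed in Section~\ref{sec:open}, and Section~\ref{sec:concl} has some final comments.

\section{Terminology and Basic Results}\label{sec:basic}

Throughout, {\it $M\subset\R^d$ is a compact connected embedded $C^\infty$ submanifold without boundary, of dimension $m\ge1$}. It carries the induced metric unless another metric is named. We write $\nu M$ for the normal bundle, $\II$ for the second fundamental form, and $S_\zeta$ for the shape operator of $\zeta\in\nu_pM$, so that $\lng S_\zeta v,w\rng=\lng\II(v,w),\zeta\rng$. The largest eigenvalue of $S_\zeta$ is denoted by $\kappa(\zeta)$. The trilinear form
\[
T_\zeta(w,v,v'):=\lng(\nabla_w\II)(v,v'),\zeta\rng
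\]
is symmetric by the Codazzi equation. If $\zeta(t)$ is a parallel normal field along a curve $c$, then
\begin{equation}\label{eq:par}
\zeta'=-S_\zeta c',\qquad \lng(\nabla_tS_\zeta)v,v'\rng=T_\zeta(c',v,v').
\end{equation}
The {\it endpoint map} is $\exp^\perp(\zeta):=p+\zeta$ for $\zeta\in\nu_pM$. Its differential is the identity on vertical vectors, and it sends the horizontal lift $w^h$ of $w\in T_pM$ to $(I-S_\zeta)w$.

The point $p$ is critical for $f_a$ if and only if $a-p\in\nu_pM$. If $\zeta$ denotes the normal component of $a-p$, then
\begin{equation}\label{eq:hess}
\Hess f_a(p)=I-S_\zeta,\qquad\text{and}\qquad \nabla\Hess f_a(p)=-T_\zeta\ \text{ if $p$ is critical}.
\end{equation}
By Sard's theorem, $f_a$ is a Morse function for almost every $a$. We will often use the identity
\begin{equation}\label{eq:interp}
f_{p+t\zeta}-f_{p+t\zeta}(p)=t\big(f_{p+\zeta}-f_{p+\zeta}(p)\big)+(1-t)f_p,\qquad t\in\R .
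\end{equation}

Let $P(a)$ be the set of minimizers of $f_a$, that is, the set of points of $M$ nearest to $a$. For $p\in P(a)$ put
\[
c_1(a):=f_a(p),\qquad c_2(a):=\inf\{f_a(q):\ q\ne p\text{ is a critical point of }f_a\}.
\]
Thus $c_2(a)=c_1(a)$ if the minimizer is not unique. Sublevel sets are denoted by $[f\le c]$ and $[f<c]$. We use the notion of convexity of Cheeger and Gromoll \cite{CG}.

\begin{definition}
A closed set $C\subseteq M$ is {\it locally convex} if every point of $C$ has a neighbourhood $U$ such that the minimal geodesic between any two points of $C\cap U$ is unique and lies in $C$. The set $C$ is {\it convex} if it is connected and locally convex.
\end{definition}

\begin{remark}\label{rem:sub}
Every component of $[f_a\le c]$ contains a critical point, so this set is connected for $c<c_2(a)$. Hence, if $c'\le c_2(a)$ and a strictly increasing function of $f_a$ has positive definite Hessian on $[f_a<c']$, then $[f_a\le c]$ is convex for every $c<c'$. In that case $f_a$ also has exactly one local minimizer on each nonempty convex set $C\subset[f_a<c']$, because a shortest path within $C$ between two of its points is a geodesic.
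\end{remark}

\subsection{Normal holonomy and constant principal curvatures}

The submanifold $M$ has {\it constant principal curvatures} if the eigenvalues of $S_{\zeta(t)}$ are constant for every parallel normal field $\zeta(t)$ along every curve. It is {\it isoparametric} if, in addition, $\nu M$ is flat. By \cite{HOT}, $M$ has constant principal curvatures if and only if it is isoparametric or is a focal manifold of an isoparametric submanifold. By \cite{Ter85,Tho}, these manifolds are the products whose factors are real flag manifolds, isoparametric hypersurfaces of spheres, or focal manifolds of such hypersurfaces; see also \cite{BCO}.

Fix $p_0\in M$ and let $V:=\nu_{p_0}M$. Let $\B$ be the set of isometries $u:V\to\nu_{p_u}M$ given by normal parallel transport along piecewise smooth curves starting at $p_0$. It is a connected smooth principal bundle over $M$. Its structure group is the normal holonomy group $H$, whose Lie algebra we denote by $\fh$. Olmos \cite{Olm} proved that the identity component of $H$ acts on $V$ as the sum of a trivial representation and the isotropy representation of a Riemannian symmetric space. We need only the following consequence.

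\begin{proposition}[\cite{Olm,BCO}]\label{pr:olmos}
There is a subspace $\fa\subseteq V$ which meets every $H$-orbit and satisfies $\fh\xi\subseteq\fa^\perp$ for all $\xi\in\fa$. The vectors $\xi\in\fa$ with $\fh\xi=\fa^\perp$, called {\it regular}, form the complement of a finite union of linear hyperplanes of $\fa$.
\end{proposition}

The normal curvature operators at $p_u$ lie in $u\fh u^{-1}$. By the Ricci equation, the operators $S_{u\xi}$ with $\xi\in\fa$ therefore commute. So there are an orthonormal basis $e_1,\dots,e_m$ of $T_{p_u}M$ and vectors $\eta_1(u),\dots,\eta_m(u)\in\fa$ such that
\begin{equation}\label{eq:normals}
S_{u\xi}e_i=\lng\eta_i(u),\xi\rng e_i,\qquad \det(I-S_{u\xi})=\prod_{i=1}^m\big(1-\lng\eta_i(u),\xi\rng\big),\qquad \xi\in\fa .
\end{equation}
These vectors are bounded, and by unique factorization their unordered tuple depends continuously on $u$. The hyperplanes $\lng\eta_i(u),\cdot\rng=1$, for $\eta_i(u)\neq0$, are the {\it focal hyperplanes at $u$}. Every parallel normal field along a curve has the form $u(t)\xi$, with $u(t)$ horizontal and $\xi\in\fa$. Thus $M$ has constant principal curvatures if and only if the unordered tuple does not depend on $u$.

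For $u\in\B$ define the affine isometric embedding
\[
\iota_u:\fa\to\R^d,\qquad \iota_u(\xi):=p_u+u\xi .
\]
We say that an affine isometry $\sigma$ of $\fa$ is {\it realized at $u$} if $\iota_u\circ\sigma=\iota_{u'}$ for some $u'\in\B$.

\subsection{Real flag manifolds}\label{sec:flag}

For the following facts see \cite{BCO,DKV,Hel}. Let $\fg=\fk\oplus\fp$ be a Cartan decomposition of a real semisimple Lie algebra, with involution $\vartheta$, and give $\fp$ the Killing form. Let $G$ be the connected subgroup with Lie algebra $\fg$ of the simply connected group of $\fg\otimes\mathbb C$, and let $K\subset G$ correspond to $\fk$. A {\it real flag manifold} is an orbit $M=\Ad(K)x\subset\fp$ with $x\ne0$. It has constant principal curvatures. The real, complex and quaternionic Grassmannians, Stiefel manifolds and isospectral manifolds are all of this kind.

Choose a maximal abelian subspace $\fb\subset\fp$ containing $x$, and simple restricted roots for which $x$ is dominant. We identify $\fb$ with its dual. For a root $\beta$ let $\fg_\beta$ be its root space, $m_\beta:=\dim\fg_\beta$ its multiplicity, and $\fp_\beta:=\{X-\vartheta X:X\in\fg_\beta\}$. Put
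\[
\Theta:=\{\alpha\text{ simple}:\ \alpha(x)>0\}.
\]
The set $M\cap\fb$ is the Weyl group orbit of $x$. For $y$ in this set, $T_yM$ is the orthogonal sum of the spaces $\fp_\beta$ with $\beta>0$ and $\beta(y)\ne0$. If $a\in\fb$, then $y$ is a critical point of $f_a$ and
\begin{equation}\label{eq:flaghess}
\Hess f_a(y)=\frac{\beta(a)}{\beta(y)}\,I\quad\text{on }\fp_\beta .
\end{equation}
If no root vanishes at $a$, then $f_a$ has no other critical points and is a $\Z_2$-perfect Morse function.

If $\fg$ is simple and the eigenvalues of $\ad x$ are $0$ and $\pm r$, then $M\subset\fp$ is called an {\it irreducible symmetric R-space}.

\begin{proposition}[Ferus \cite{Fer}]\label{pr:ferus}
A compact connected submanifold satisfies $\nabla\II=0$ if and only if, within its affine hull, it is congruent to a product of irreducible symmetric R-spaces.
\end{proposition}

\section{Submanifolds with Convex Sets of Nearest Points}\label{sec:convex}

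In this section we characterize the submanifolds with the first two properties of the Rayleigh quotient. The proof goes through the following conditions.
\begin{enumerate}
\item[(H1)] If $\zeta\in\nu_pM$ and $\kappa(\zeta)\le1$, then $p\in P(p+\zeta)$.
\item[(H2)] The function $\max\{\kappa,0\}$ is constant along every parallel normal field.
\end{enumerate}
We first derive them from convexity. They involve only the largest principal curvature, and the main work is to show that they control all the others. The first lemma is a form of well-known facts on the spherical two-piece property \cite{Ban,Cec}.

\begin{lemma}\label{lem:H1}
The following are equivalent: condition (H1); every local minimizer of every $f_a$ is global; every $P(a)$ is connected. If they hold, then $P(p+\zeta)=\{p\}$ whenever $\zeta\in\nu_pM$ and $\kappa(\zeta)<1$, and $\exp^\perp$ maps $\{\kappa<1\}$ diffeomorphically onto an open set.
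\end{lemma}

\begin{proof}
By \eqref{eq:hess}, if $p$ is a local minimizer of $f_{p+\zeta}$ then $\kappa(\zeta)\le1$, and the converse holds when $\kappa(\zeta)<1$. Letting $t\uparrow1$ in $t\zeta$ gives the equivalence of the first two conditions. If they hold and $\kappa(\zeta)<1$, then $p\in P(p+t\zeta)$ for some $t>1$, and \eqref{eq:interp} gives $P(p+\zeta)=\{p\}$. Hence the local diffeomorphism $\exp^\perp$ is injective on $\{\kappa<1\}$.

Suppose that $P(a)$ is the disjoint union of nonempty compact sets $P_1$ and $P_2$. Take $p\in P_1$ and $a'=p+t(a-p)$, with $t<1$ close to $1$. By \eqref{eq:interp}, $P(a')=\{p\}$. But $f_{a'}$ has a local minimizer near $P_2$, and this one is not global.

Conversely, suppose that all $P(a)$ are connected, and let $\kappa(\zeta)<1$. Let $t_*$ be the largest $t\in[0,1]$ with $p\in P(p+t\zeta)$. Since $I-tS_\zeta$ is positive definite on $[0,1]$, there is an open neighbourhood $U$ of $p$ on which $p$ is the only minimizer of each $f_{p+t\zeta}$, $t\in[0,1]$. Connectedness gives $P(p+t_*\zeta)=\{p\}$. By compactness, $f_{p+t\zeta}>f_{p+t\zeta}(p)$ on $M\setminus U$ for all $t$ near $t_*$. Hence $t_*=1$. The case $\kappa(\zeta)=1$ follows by taking a limit.
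\end{proof}

\begin{lemma}\label{lem:H2}
Assume (H1) and one of the following conditions:
\begin{enumerate}
\item[(a)] every $P(a)$ is locally convex;
\item[(b)] there is $\theta>0$ such that, for every $a$, $\Hess f_a$ is positive semidefinite on $[f_a<c_1+\theta(c_2-c_1)]$.
\end{enumerate}
Then (H2) holds.
\end{lemma}

\begin{proof}
Let $E(\zeta)$ be the eigenspace of $S_\zeta$ for $\kappa(\zeta)$. Let $\mathcal O$ be the set of points of $\{\kappa>0\}$ near which $\dim E$ is constant. By semicontinuity, $\mathcal O$ is open and dense in $\{\kappa>0\}$. It is invariant under positive scaling. On $\mathcal O$ the function $\kappa$ is smooth, and \eqref{eq:par} gives $d\kappa(w^h)=T_\zeta(w,v,v)$ for every unit $v\in E(\zeta)$. By homogeneity, $Z:=\mathcal O\cap\{\kappa=1\}$ is a smooth hypersurface of $\nu M$.

Let $\zeta\in Z\cap\nu_pM$ and $a:=p+\zeta$. For $v\in E(\zeta)$, the function $f_a(\Exp_ptv)$ has a minimum at $t=0$ by (H1), and its second derivative vanishes there. So does its third derivative, that is, $T_\zeta(v,v,v)=0$. Thus $v^h$ is tangent to $Z$. It follows that the differential of $\exp^\perp|_Z$ has kernel $E^h$ at each point, so its rank is locally constant. Its fibre through $\zeta$ projects locally onto a submanifold $L$ with
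\[
p\in L\subseteq P(a),\qquad T_pL=E(\zeta)=\ker\Hess f_a(p),
\]
where the inclusion comes from (H1). We claim that
\begin{equation}\label{eq:cubic}
\text{there is a unit vector }v\in E(\zeta)\text{ with }T_\zeta(w,v,v)=0\text{ for all }w\in T_pM .
\end{equation}

Assume (a). Since $\dim L\ge1$, there is a unit speed geodesic $\gamma:[0,\delta]\to P(a)$ with $\gamma(0)=p$ and $\delta>0$. The gradient of $f_a$ vanishes along $\gamma$, so $\Hess f_a(\gamma',w(t))=0$ for every parallel tangent field $w(t)$. Evaluating and differentiating this identity at $0$ gives \eqref{eq:cubic} with $v=\gamma'(0)$.

Assume (b). Put $F:=f_a-f_a(p)$ and $g_\varepsilon:=(1-\varepsilon)F+\varepsilon f_p$ for $0<\varepsilon<1$. By \eqref{eq:interp}, $g_\varepsilon$ differs from $f_{p+(1-\varepsilon)\zeta}$ by a constant. Take coordinates $(x,y)$ centred at $p$ with $L=\{y=0\}$, and let $R$ be their radial vector field. Then $F=\lng Q(x,y)y,y\rng$, with $Q$ smooth and $Q(0)$ positive definite. On a small neighbourhood $U$ of $p$ we have
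\[
RF=\lng(2Q+RQ)y,y\rng\ge0,\qquad Rf_p>0\ \text{ except at }p .
\]
Hence $p$ is the only critical point of $g_\varepsilon$ in $U$, for every $\varepsilon$. Outside $U$ we have $g_\varepsilon\ge\varepsilon f_p$. So the gap $c_2-c_1$ of $g_\varepsilon$ is at least a fixed positive multiple of $\varepsilon$. Since $F$ and $f_p$ vanish to second order at $p$, (b) shows that $\Hess g_\varepsilon$ is positive semidefinite within distance $\delta\sqrt\varepsilon$ of $p$, with $\delta>0$ independent of $\varepsilon$. Take unit vectors $v\in E(\zeta)$ and $w\in T_pM$, and transport $v$ in parallel along $\Exp_ptw$. By \eqref{eq:hess},
\[
0\le\Hess g_\varepsilon(v(t),v(t))=\varepsilon-(1-\varepsilon)\,t\,T_\zeta(w,v,v)+O(t^2),\qquad |t|\le\delta\sqrt\varepsilon,
\]
uniformly in $\varepsilon$. Taking $t=\pm\delta\sqrt\varepsilon$ and $\varepsilon\to0$ proves \eqref{eq:cubic}.

By scaling, density and compactness of the unit sphere, \eqref{eq:cubic} holds for every $\zeta$ with $\kappa(\zeta)>0$. Let $\zeta(t)$ be parallel along a smooth curve. The function $k(t):=\kappa(\zeta(t))$ is locally Lipschitz. Suppose that it is positive and differentiable at an interior point $t_0$. Take $v$ as in \eqref{eq:cubic} for $\zeta(t_0)$ and extend it in parallel. The function $\lng S_{\zeta(t)}v(t),v(t)\rng$ is at most $k(t)$, agrees with it at $t_0$, and has derivative zero there. Thus $k'(t_0)=0$. So $\max\{k,0\}$ has derivative zero almost everywhere and is constant.
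\end{proof}

Under (H2), the set
\[
D:=\{\xi\in\fa:\ \kappa(u\xi)\le1\}=\{\xi\in\fa:\ \lng\eta_i(u),\xi\rng\le1,\ i=1,\dots,m\}
\]
does not depend on $u\in\B$. It is a polyhedron with $0$ in its interior. It is not all of $\fa$, because a compact $M$ is not totally geodesic in $\R^d$. Let $D^\circ$ be the set of regular points of $\inte D$. We call $\eta\in\fa$ a {\it wall} if the hyperplane $\lng\eta,\cdot\rng=1$ contains a facet of $D$. The reflection in this hyperplane is
\[
s_\eta(\xi):=\xi+2\big(1-\lng\eta,\xi\rng\big)\frac{\eta}{\|\eta\|^2}.
\]
For each wall, fix a regular point $\xi_\eta$ in the relative interior of its facet. This is possible because the hyperplane of the facet does not contain $0$. There is only one supporting hyperplane of $D$ at $\xi_\eta$. Therefore, for every $u$,
\[
E_u^\eta:=\ker(I-S_{u\xi_\eta})=\operatorname{span}\{e_i:\ \eta_i(u)=\eta\}\ne\{0\}.
\]
Let $\B_\eta\subseteq\B$ be the nonempty open set on which $\dim E_u^\eta$ is minimal.

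\begin{lemma}\label{lem:geo}
Assume (H2) and let $\xi\in\partial D$. Let $u(t)$, $0\le t\le t_1$, be a horizontal lift of a geodesic $\gamma$, and suppose that $B(t):=I-S_{u(t)\xi}$ has constant rank. If $B(0)\gamma'(0)=0$, then $B(t)\gamma'(t)=0$ for all $t$, and $\iota_{u(t)}(\xi)$ is constant.
\end{lemma}

\begin{proof}
Let $u\in\B$ and $v\in\ker(I-S_{u\xi})$. Transport $u$ and $v$ in parallel along a curve with velocity $w$. By (H2), the function $\lng(I-S_{u\xi})v,v\rng$ stays nonnegative, and it vanishes at the initial point. Its derivative there is zero, so $T_{u\xi}(w,v,v)=0$.

Now put $y:=B\gamma'$ and write $\gamma'=v+v^\perp$, with $v\in\ker B$ and $v^\perp\perp\ker B$. By \eqref{eq:par}, $\lng\nabla_ty,w\rng=-T_{u\xi}(\gamma',\gamma',w)$. The previous paragraph and the symmetry of $T$ give $\|\nabla_ty\|\le C\|v^\perp\|$. As the rank is constant, the nonzero eigenvalues of $B(t)$ are bounded away from zero, so $\|v^\perp\|\le C'\|y\|$. Gronwall's inequality gives $y=0$. Finally, $y$ is the derivative of $\iota_{u(t)}(\xi)$.
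\end{proof}

The next lemma is a variant of the completeness theorem for curvature surfaces \cite{Rec}.

\begin{lemma}\label{lem:circle}
Assume (H2). Let $\eta$ be a wall, $r:=\|\eta\|$, $u\in\B_\eta$, and let $v\in E^\eta_u$ be a unit vector. Then the geodesic with initial velocity $v$ is the circle
\begin{equation}\label{eq:circle}
\gamma(t)=p_u+\frac{\sin rt}{r}\,v+\frac{1-\cos rt}{r^2}\,u\eta ,
\end{equation}
and $s_\eta$ is realized at $u$.
\end{lemma}

\begin{proof}
Let $u(t)$ be the horizontal lift of $\gamma$ starting at $u$. We first show that it stays in $\B_\eta$. Suppose that $\tau>0$ is the first time with $u(\tau)\notin\B_\eta$. Consider the map $\Psi:\B\to\R^d$, $\Psi(\tilde u):=\iota_{\tilde u}(\xi_\eta)$. The image of $d\Psi_{\tilde u}$ is the sum of the image of $I-S_{\tilde u\xi_\eta}$ and of $\tilde u\fa^\perp$. Hence
\begin{equation}\label{eq:rank}
\rank d\Psi_{\tilde u}=m-\dim E^\eta_{\tilde u}+\dim\fa^\perp .
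\end{equation}
Extend $v$ to a smooth section $\tilde u\mapsto v(\tilde u)\in E^\eta_{\tilde u}$ near $u$. Let $\Phi_t(\tilde u)$ be the parallel transport of $\tilde u$, for time $t$, along the geodesic with initial velocity $v(\tilde u)$. For fixed $t<\tau$ and $\tilde u$ close to $u$, this transport stays in $\B_\eta$. By Lemma~\ref{lem:geo}, $\Psi\circ\Phi_t=\Psi$ near $u$. So $d\Psi_{u(t)}\circ(d\Phi_t)_u=d\Psi_u$ for $t<\tau$, and by continuity also for $t=\tau$. Now \eqref{eq:rank} gives $\dim E^\eta_{u(\tau)}\le\dim E^\eta_u$, a contradiction. The same argument applies to $-v$. By Lemma~\ref{lem:geo}, $\gamma'(t)\in E^\eta_{u(t)}$ for all $t$.

Next, the function $h\mapsto\lng\II(v,v),uh\xi_\eta\rng$ on $H$ is at most $\kappa(uh\xi_\eta)=1$, with equality at the identity. So $u^{-1}\II(v,v)$ is orthogonal to $\fh\xi_\eta=\fa^\perp$. It therefore lies in $\fa$, and by \eqref{eq:normals} it equals $\eta$. The same holds at every point of $\gamma$. Together with \eqref{eq:par}, this gives
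\[
\gamma''(t)=u(t)\eta,\qquad (u(t)\xi)'=-\lng\eta,\xi\rng\gamma'(t),\qquad\xi\in\fa .
\]
Thus $\gamma'''=-r^2\gamma'$, which proves \eqref{eq:circle}. Moreover, $\iota_{u(t)}(\xi)=\iota_u(\xi)+(1-\lng\eta,\xi\rng)(\gamma(t)-p_u)$. At $t=\pi/r$ the right-hand side is $\iota_u(s_\eta\xi)$.
\end{proof}

\begin{lemma}\label{lem:nofocal}
Assume (H1) and (H2). If $\sigma$ is realized at every point of a neighbourhood of $u\in\B$, then no focal hyperplane at $u$ meets $\sigma D^\circ$.
\end{lemma}

\begin{proof}
Let $\fh_p$ be the normal holonomy algebra at $p$. Consider the points $p+\zeta$, where $\zeta\in\nu_pM$, $\kappa(\zeta)<1$, and $\fh_p\zeta$ has the maximal dimension $\dim\fa^\perp$. By Lemma~\ref{lem:H1} they form an open subset of $\R^d$, on which
\[
\Sigma(p+\zeta):=\nu_pM\cap(\fh_p\zeta)^\perp
\]
defines a smooth map into a Grassmannian of $\R^d$. For $\xi\in D^\circ$ and $u'\in\B$ we have $\Sigma(\iota_{u'}(\xi))=u'\fa$. If $\iota_{\tilde u}\circ\sigma=\iota_{u'}$, then $u'\fa=\tilde u\fa$. Hence
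\[
\Sigma(\iota_{\tilde u}(\xi))=\tilde u\fa\qquad\text{for all $\xi\in\sigma D^\circ$ and all $\tilde u$ near $u$}.
\]
Suppose that $\lng\eta_i(u),\xi\rng=1$ for some $\xi\in\sigma D^\circ$. Let $u(t)$ be the horizontal lift through $u$ of a curve with initial velocity $e_i$. At $t=0$ the derivative of $u(t)\xi$ is $-e_i$, so that of $\iota_{u(t)}(\xi)$ is zero. By the chain rule, the curve of subspaces $u(t)\fa$ has velocity zero at $t=0$. This forces the derivative of $u(t)\xi$ to lie in $u\fa$. But $-e_i$ is a nonzero tangent vector of $M$, and $u\fa$ is normal to $M$.
\end{proof}

Terng \cite{Ter85} associated a reflection group to each isoparametric submanifold. In the next proof we go in the opposite direction: we construct the group first and then deduce that the principal curvatures are constant.

\begin{proposition}\label{pr:rigid}
If (H1) and (H2) hold, then $M$ has constant principal curvatures.
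\end{proposition}

\begin{proof}
{\it Step 1: $\B_\eta=\B$ for every wall $\eta$.} Choose an open ball $O$ about $\xi_\eta$ such that every point of $O$ off the hyperplane $\lng\eta,\cdot\rng=1$ lies in $D^\circ\cup s_\eta D^\circ$. Let $u\in\B_\eta$. No focal hyperplane at $u$ meets $D^\circ$, and by Lemmas~\ref{lem:circle} and~\ref{lem:nofocal} none meets $s_\eta D^\circ$. So the only focal hyperplane meeting $O$ is $\lng\eta,\cdot\rng=1$. Hence the vectors $\eta_i(u)$ different from $\eta$ avoid a neighbourhood of $\eta$ which does not depend on $u\in\B_\eta$. By continuity of the unordered tuple, $\B_\eta$ is closed. It is also open and nonempty, and $\B$ is connected.

Let $W$ be the countable group generated by the reflections $s_\eta$ in all the walls. By Step~1 and Lemma~\ref{lem:circle}, every element of $W$ is realized at every $u\in\B$.

{\it Step 2: the sets $\sigma D$, $\sigma\in W$, cover $\fa$.} For $\sigma\in W$, the point $\iota_u(\sigma0)$ lies on $M$. If $\sigma0\in D$, then by (H1) $p_u$ is nearest to this point, so $\sigma0=0$. As $D$ contains a ball about $0$, distinct points of the orbit $W0$ are a fixed positive distance apart. Given $\xi\in\fa$, we can therefore choose $\sigma\in W$ minimizing $\|\xi-\sigma0\|$. For every wall, $\sigma^{-1}\xi$ is then at least as close to $0$ as to $s_\eta0$, which means that $\lng\eta,\sigma^{-1}\xi\rng\le1$. Thus $\xi\in\sigma D$.

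{\it Step 3.} By Step~2, the complement of $\bigcup_{\sigma\in W}\sigma D^\circ$ is contained in the union of a countable family of hyperplanes. This family consists of the $W$-images of the facet hyperplanes and of the hyperplanes in Proposition~\ref{pr:olmos}, so it does not depend on $u$. By Lemma~\ref{lem:nofocal}, each focal hyperplane is contained in this union. It is then a member of the family, since a hyperplane is not a countable union of proper affine subspaces. So the unordered tuple $(\eta_i(u))$ takes only countably many values. It is continuous on the connected manifold $\B$, and hence constant.
\end{proof}

If $M$ has constant principal curvatures, then (H2) holds and $\B_\eta=\B$ for every wall, so Lemma~\ref{lem:circle} applies at every $u$. The next lemma replaces Ky Fan's inequality $q_A(x)+q_A(y)\ge\lambda_1+\lambda_2$ for orthonormal $x,y$. Its proof uses the variational argument behind the convexity theorem of \cite{Ter86}.

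\begin{lemma}\label{lem:kyfan}
Let $M$ have constant principal curvatures. For every wall $\eta$, every $u\in\B$ and every $a\in\R^d$,
\[
f_a(\iota_u(0))+f_a(\iota_u(s_\eta0))\ge c_1(a)+c_2(a).
\]
\end{lemma}

\begin{proof}
With $b:=\eta/\|\eta\|^2$, the left-hand side equals $\|a-\iota_u(b)\|^2+\|b\|^2$. Let $\overline\B$ be the closure of $\B$ in the compact bundle of all isometries from $V$ to normal spaces of $M$. It is invariant under $H$ and under the flows of horizontal lifts of vector fields on $M$. Choose regular points $b_j\to b$ which lie on no focal hyperplane, and let $u_j\in\overline\B$ minimize $\|a-\iota_{u}(b_j)\|$. The operator $I-S_{u_jb_j}$ is invertible, and $\fh b_j=\fa^\perp$. So horizontal and vertical variations show that $a-\iota_{u_j}(b_j)$ is orthogonal to $T_{p_{u_j}}M$ and to $u_j\fa^\perp$. This means that $a\in\iota_{u_j}(\fa)$.

A limit point $u_*$ of the sequence $u_j$ minimizes $\|a-\iota_u(b)\|$ on $\overline\B$ and satisfies $a\in\iota_{u_*}(\fa)$. By Lemma~\ref{lem:circle} and continuity, the affine space $\iota_{u_*}(\fa)$ meets $M$ orthogonally at the distinct points $\iota_{u_*}(0)$ and $\iota_{u_*}(s_\eta0)$. Both are therefore critical for $f_a$, and the sum of their values is at least $c_1(a)+c_2(a)$.
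\end{proof}

\begin{theorem}\label{th:main}
For a compact connected submanifold $M\subset\R^d$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] the set $P(a)$ is convex for every $a\in\R^d$;
\item[(ii)] there is $\theta>0$ such that, for every $a$, all local minimizers of $f_a$ are global and $\Hess f_a$ is positive semidefinite on $[f_a<c_1+\theta(c_2-c_1)]$;
\item[(iii)] for every $a$, all local minimizers of $f_a$ are global and $\Hess f_a$ is positive definite on $[f_a<(c_1+c_2)/2]$;
\item[(iv)] $M$ has constant principal curvatures.
\end{enumerate}
If they hold, then each $P(a)$ is a totally geodesic submanifold with $T_pP(a)=\ker\Hess f_a(p)$. Moreover, if $f_a$ is a Morse function and $(c_1+c_2)/2<c\le c_2$, then $\Hess f_a$ has a negative eigenvalue at some point with $f_a=c$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). Each of (i) and (ii) implies (iv), by Lemmas~\ref{lem:H1} and~\ref{lem:H2} and Proposition~\ref{pr:rigid}. Assume (iv) from now on. If $a=\iota_u(\xi)$, then along the circle \eqref{eq:circle} we have
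\begin{equation}\label{eq:oncircle}
f_a(\gamma(t))=f_a(p_u)+\big(1-\lng\eta,\xi\rng\big)\frac{1-\cos rt}{r^2}.
\end{equation}

{\it Proof of (H1).} We use the linking argument of Bott and Samelson \cite{BS}. Let $f_a$ be a Morse function, and let $p$ be a critical point of index one. Write $a=\iota_u(\xi)$ with $p_u=p$. Then $\xi\notin D$, so $\lng\eta,\xi\rng>1$ for some wall $\eta$. By \eqref{eq:oncircle}, the circle joins the two descending directions at $p$ within $[f_a<f_a(p)]$. Thus components of the sublevel sets never merge as the level increases. Since $M$ is connected, $f_a$ has only one local minimizer. Now any $\zeta$ with $\kappa(\zeta)\le1$ is a limit of vectors $\zeta_j\in\nu_{p_j}M$ such that $\kappa(\zeta_j)<1$ and $f_{p_j+\zeta_j}$ is a Morse function, because $\exp^\perp$ is a local diffeomorphism on $\{\kappa<1\}$. We have $p_j\in P(p_j+\zeta_j)$, and (H1) follows in the limit.

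{\it Proof of (i).} By Lemma~\ref{lem:H1}, $P(a)$ is connected. Let $p\in P(a)$ and $E:=\ker\Hess f_a(p)$. If $E=\{0\}$, then $P(a)=\{p\}$. Otherwise $a=\iota_u(\xi)$ with $p_u=p$ and $\xi\in\partial D$. Lemma~\ref{lem:geo} and (H1) then give $\Exp_p(E)\subseteq P(a)$. By the implicit function theorem, the critical points of $f_a$ near $p$ lie in a submanifold of dimension $\dim E$. So, near $p$, the set $P(a)$ is the image under $\Exp_p$ of a neighbourhood of $0$ in $E$. Hence $P(a)$ is a closed totally geodesic submanifold with $T_pP(a)=E$. In particular, it is locally convex.

{\it Proof of (iii).} Local minimizers are global by Lemma~\ref{lem:H1}. Suppose that $\Hess f_a(p)$ is not positive definite. Write the normal component of $a-p$ as $u\xi$, with $p_u=p$ and $\xi\in\fa$. Then $\xi\notin\inte D$, so $\lng\eta,\xi\rng\ge1$ for some wall $\eta$. The point $p':=\iota_u(s_\eta0)=p+2u\eta/\|\eta\|^2$ satisfies
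\[
f_a(p')-f_a(p)=\frac{2(1-\lng\eta,\xi\rng)}{\|\eta\|^2}\le0 .
\]
By Lemma~\ref{lem:kyfan}, $2f_a(p)\ge f_a(p)+f_a(p')\ge c_1+c_2$.

{\it Proof of the last statement.} Let $f_a$ be a Morse function and let $q$ be a critical point with $f_a(q)=c_2>c_1$. Write $a=\iota_u(\xi)$ with $p_u=q$. By (H1), $\lng\eta,\xi\rng>1$ for some wall $\eta$. Since $s_\eta$ is realized at $u$, the point $\gamma(\pi/r)=\iota_u(s_\eta0)$ is critical. By \eqref{eq:oncircle} its value is less than $c_2$, so it equals $c_1$. Therefore
\[
f_a(\gamma(t))=\frac{c_1+c_2}2+\frac{c_2-c_1}2\cos rt ,
\]
and the second derivative of this function is negative wherever its value exceeds $(c_1+c_2)/2$.
\end{proof}

\begin{remark}
Connectedness of the sets $P(a)$ is not enough in (i). On a torus of revolution in $\R^3$ they are all connected. However, for a general point $a$ of the axis, $P(a)$ is a circle which is not a geodesic.
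\end{remark}

\begin{example}\label{ex:stiefel}
Let $M=\{X\in\R^{n\times k}:X\tp X=I\}$ with $k<n$, and let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $A\in\R^{n\times k}$. The critical values of $-\tr(A\tp X)$ are the sums $\sum_i\pm\sigma_i$, and $c_2-c_1=2\sigma_k$. By Theorem~\ref{th:main}, the Hessian of this function is positive definite wherever its value exceeds the minimum by less than $\sigma_k$. The bound does not involve $\sigma_1$, $n$ or $k$, and it is optimal for almost every $A$.
\end{example}

\begin{example}\label{ex:brockett}
Let $M$ be the set of real symmetric, or of complex Hermitian, matrices with eigenvalues $\mu_1\ge\dots\ge\mu_n$, not all equal. Let $A$ be a matrix of the same kind with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For Brockett's function $\tr(AX)$ we have
\[
c_1=\sum_i\lambda_i\mu_i,\qquad c_2-c_1=\min_{i:\ \mu_i>\mu_{i+1}}(\mu_i-\mu_{i+1})(\lambda_{i+1}-\lambda_i).
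\]
By Theorem~\ref{th:main}, this function is geodesically convex below $(c_1+c_2)/2$ in the Frobenius metric.
\end{example}

\section{Quasi-Convexity Below the Second Critical Value}\label{sec:quasi}

In this section we study the third property of the Rayleigh quotient, and we allow the metric to vary. The functions $f_a$ are still defined by the Euclidean distance, so $P(a)$, $c_1(a)$ and $c_2(a)$ do not change.

\begin{definition}
A Riemannian metric on $M$ is {\it admissible} if, for every $a\in\R^d$, the set $P(a)$ and all the sets $[f_a\le c]$ with $c_1(a)<c<c_2(a)$ are convex in this metric.
\end{definition}

Note that one metric has to serve all the functions $f_a$. We begin with two obstructions.

\begin{lemma}\label{lem:obstr}
Give $M$ an admissible metric. Let $p$ be a nondegenerate critical point of $f=f_a$ which is not a local minimizer and satisfies $f(p)=c_2(a)$. Put $h:=\Hess f(p)$. Then $h$ has index one, and $\nabla\Hess f(v,v,v)=0$ for every $v\in T_pM$ with $h(v,v)=0$.
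\end{lemma}

\begin{proof}
Along a geodesic, $f$ cannot have a nondegenerate local maximum with value $c\in(c_1,c_2)$. Indeed, arbitrarily short segments centred at such a point have their endpoints in $[f<c]$. Since $c$ is a regular value, a small displacement of the segment moves its midpoint out of $[f\le c]$ and keeps its endpoints inside. This contradicts local convexity.

Suppose that the index is at least two. Then there are points near $p$ with $c_1<f<c_2$ at which $\Hess f$ is negative definite on a plane. This plane contains a nonzero vector of $\ker df$, which gives a forbidden local maximum.

Suppose that the second claim fails. Scale $v$ so that $\nabla\Hess f(v,v,v)=-6$, and choose $w$ with $h(v,w)=1$. Let $\gamma_\varepsilon$ be the geodesic starting at $\Exp_p(-24\varepsilon^2w)$ whose initial velocity is the radial parallel translate of $v+9\varepsilon w$. The function $\phi:=f\circ\gamma_\varepsilon-c_2$ satisfies
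\[
\phi(0)=O(\varepsilon^4),\quad \phi'(0)=-24\varepsilon^2+O(\varepsilon^3),\quad \phi''(0)=18\varepsilon+O(\varepsilon^2),\quad \phi'''(0)=-6+O(\varepsilon),
\]
and its fourth derivative is uniformly bounded. So, as $\varepsilon\downarrow0$, the function $\varepsilon^{-3}\phi(\varepsilon t)$ converges to $-24t+9t^2-t^3$ in $C^2$ on compact intervals. This cubic has a nondegenerate local maximum at $t=4$, with value $-16$. For small $\varepsilon$ we again obtain a forbidden local maximum.
\end{proof}

The next lemma carries the elliptic cones of \cite{FNX20} over to products of spheres, by means of tensor products.

\begin{lemma}\label{lem:prod}
Let $A_1,\dots,A_l$ be symmetric matrices of size at least two. Let $F(z):=\sum_jq_{A_j}(z_j)$ on the product of the unit spheres, each with a positive multiple of its round metric. If
\[
c\le\min F+\min_j\big(\lambda_2(A_j)-\lambda_1(A_j)\big),
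\]
then $\sqrt{c-F}$ has negative definite Hessian on $[F<c]$.
\end{lemma}

\begin{proof}
The operator $B:=cI-\sum_jI\otimes\dots\otimes A_j\otimes\dots\otimes I$ has at most one positive eigenvalue. Along a nonconstant geodesic we have $z_j''=-\|z_j'\|^2z_j$, and $s:=\sum_j\|z_j'\|^2>0$. Put $\psi:=z_1\otimes\dots\otimes z_l$ and $\phi:=c-F=\lng B\psi,\psi\rng$. The vector $\psi''+s\psi$ is a sum of tensors in which two different factors $z_i,z_j$ are replaced by $z_i',z_j'$. These tensors are orthogonal to $B\psi$, because $z_i'\perp z_i$ and each summand of $B$ changes at most one factor. Hence
\[
\phi'=2\lng B\psi,\psi'\rng,\qquad \phi''=2\lng B\psi',\psi'\rng-2s\phi .
\]
Where $\phi>0$, the reverse Cauchy--Schwarz inequality gives $\phi\lng B\psi',\psi'\rng\le\lng B\psi,\psi'\rng^2$. Thus $2\phi\phi''-(\phi')^2\le-4s\phi^2$, that is, $(\sqrt\phi)''\le-s\sqrt\phi<0$.
\end{proof}

We now use the notation of Section~\ref{sec:flag}. Let $\mathfrak n$ be the sum of the positive root spaces. For a simple root $\alpha$, define $\omega_\alpha\in\fb$ by $2\lng\omega_\alpha,\beta\rng/\|\beta\|^2=\delta_{\alpha\beta}$ for all simple $\beta$. The following fact from highest weight theory is standard. We include its proof to show where the multiplicity is used.

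\begin{lemma}\label{lem:rep}
Let $\alpha$ be a simple root with $m_\alpha=1$. There are a representation $\rho_\alpha$ of $G$ on a real Euclidean space $V_\alpha$ and a unit vector $e_\alpha\in V_\alpha$ such that:
\begin{enumerate}
\item[(a)] $\fk$ acts by skew-symmetric operators, $\fp$ acts by symmetric operators, and $\rho_\alpha(\mathfrak n)e_\alpha=0$;
\item[(b)] $\rho_\alpha(a)e_\alpha=\omega_\alpha(a)e_\alpha$ for $a\in\fb$;
\item[(c)] for dominant $a\in\fb$, the eigenvalues of $\rho_\alpha(a)$ on $e_\alpha^\perp$ are at most $\omega_\alpha(a)-\alpha(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathfrak m$ be the centralizer of $\fb$ in $\fk$, and let $\mathfrak t\subseteq\mathfrak m$ be maximal abelian. Order the complex roots of the Cartan subalgebra $\mathfrak t\oplus\fb$ compatibly with the restricted roots. The nonzero restrictions of the simple complex roots are then exactly the simple restricted roots. Since $m_\alpha=1$, only one complex root $\tilde\alpha$ restricts to $\alpha$. It is simple and equal to its conjugate, so it vanishes on $\mathfrak t$. Hence $\omega_\alpha$, extended by zero on $\mathfrak t$, is the fundamental weight of $\tilde\alpha$.

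Let $e_\alpha$ be a highest weight vector of the irreducible complex module with this highest weight. Its weight vanishes on $\mathfrak t$, so it is annihilated by the real subalgebra $\mathfrak m+\mathfrak n$. Its weight on $\fb$ is real. The conjugate module therefore has the same highest weight, and there is an antilinear map $J$ which commutes with $\fg$ and fixes $e_\alpha$. By Schur's lemma, $J^2=I$. Let $V_\alpha$ be the fixed space of $J$, with the real part of a $(\fk+i\fp)$-invariant Hermitian product. This gives (a) and (b). Every other weight is $\omega_\alpha-\tilde\alpha$ minus a nonnegative combination of simple roots, which gives (c).
\end{proof}

On $M=\Ad(K)x$ consider the $K$-invariant metric $g_*$ for which the spaces $\fp_\beta\subseteq T_xM$ are orthogonal and
\begin{equation}\label{eq:gstar}
g_*(v,v)=\frac{\|v\|^2}{\beta(x)},\qquad v\in\fp_\beta,\quad\beta(x)>0 .
\end{equation}
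This metric is known: it makes the gradient flows of linear functions into one-parameter subgroups of $G$; see \cite{DKV,EM}. That property is also the key to the next proof.

\begin{theorem}\label{th:flag}
A real flag manifold $M=\Ad(K)x$ has an admissible metric if and only if $m_\alpha=1$ for every $\alpha\in\Theta$. In this case $g_*$ is admissible and, for every $a\in\fp$, the function $\sqrt{c_2(a)-f_a}$ has negative definite $g_*$-Hessian on $[f_a<c_2(a)]$.
\end{theorem}

\begin{proof}
On $M$, the function $f_a$ equals $-\lng a,\cdot\rng$ up to a constant. For $\alpha\in\Theta$ put $t_\alpha:=2\alpha(x)/\|\alpha\|^2>0$. Then $x=\sum_{\alpha\in\Theta}t_\alpha\omega_\alpha$, and the reflection of $x$ in $\ker\alpha$ is the point $x_\alpha:=x-t_\alpha\alpha\in M\cap\fb$.

{\it Necessity.} Let $\alpha\in\Theta$. Choose $a_0\in\fb$ at which $\alpha$ vanishes and all other simple roots are positive. For $y\in M\cap\fb$, the vector $x-y$ is a nonnegative combination of simple roots, and $\|y\|=\|x\|$. So the only maximizers of $\lng a_0,\cdot\rng$ on $M\cap\fb$ are $x$ and $x_\alpha$. Thus $f_a(x_\alpha)=c_2(a)$ for every strictly dominant $a$ close to $a_0$. By \eqref{eq:flaghess}, the critical point $x_\alpha$ is nondegenerate and has index at least $m_\alpha$. Lemma~\ref{lem:obstr} gives $m_\alpha=1$.

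{\it Sufficiency.} Let $Q$ be the product of the real projective spaces $\mathbb P(V_\alpha)$, $\alpha\in\Theta$, where $\mathbb P(V_\alpha)$ carries $2t_\alpha$ times the round metric. Let $M'\subseteq Q$ be the $G$-orbit of $o:=([e_\alpha])_\alpha$. By the Iwasawa decomposition, $M'=Ko$. We have
\begin{equation}\label{eq:moment}
\lng a,\Ad(k)x\rng=\sum_{\alpha\in\Theta}t_\alpha\lng\rho_\alpha(a)ke_\alpha,ke_\alpha\rng,\qquad a\in\fp,\quad k\in K .
\end{equation}
Indeed, it suffices to take $k=1$. For $a\in\fb$ the identity says that $x=\sum t_\alpha\omega_\alpha$, and for $a\in\fp_\beta$ both sides vanish. By \eqref{eq:moment}, the map $ko\mapsto\Ad(k)x$ is well defined. It is injective: if $\Ad(k)x=x$, then $k$ preserves the top eigenspace of $\rho_\alpha(x)$, which is $\R e_\alpha$ by Lemma~\ref{lem:rep}(c). So it is an equivariant diffeomorphism, and we identify $M'$ with $M$.

We check that $Q$ induces the metric $g_*$. Let $X\in\fg_\beta$ with $\beta(x)>0$. The tangent vector $v=[X+\vartheta X,x]=-\beta(x)(X-\vartheta X)$ corresponds to $(\rho_\alpha(\vartheta X)e_\alpha)_\alpha$. Different $\beta$ give different weights, and hence orthogonal vectors. Since $\rho_\alpha(\vartheta X)\tp=-\rho_\alpha(X)$ and $\rho_\alpha(X)e_\alpha=0$, \eqref{eq:moment} gives
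\[
\sum_\alpha2t_\alpha\|\rho_\alpha(\vartheta X)e_\alpha\|^2=-2\lng[X,\vartheta X],x\rng=\beta(x)\|X-\vartheta X\|^2=\frac{\|v\|^2}{\beta(x)} .
\]

Now let $a\in\fp$. By $K$-invariance we may assume that $a\in\fb$ is dominant. Define
\[
F:Q\to\R,\qquad F([z_\alpha]):=-\sum_\alpha t_\alpha\lng\rho_\alpha(a)z_\alpha,z_\alpha\rng,\qquad\|z_\alpha\|=1 .
\]
By \eqref{eq:moment}, $F|_M$ equals $f_a$ up to a constant, and by Lemma~\ref{lem:rep} the point $x$ minimizes $F$ on all of $Q$. The points $x_\alpha$ are critical for $f_a$, so $c_2-c_1\le\min_\alpha t_\alpha\alpha(a)$. By Lemma~\ref{lem:rep}(c), we can apply Lemma~\ref{lem:prod} to the matrices $-t_\alpha\rho_\alpha(a)$, with $c=\min F+c_2-c_1$. Hence $\sqrt{c-F}$ has negative definite Hessian on $[F<c]\subseteq Q$.

The gradient of $F$ has components $-\rho_\alpha(a)z_\alpha+\lng\rho_\alpha(a)z_\alpha,z_\alpha\rng z_\alpha$. It is the velocity field of the action of $\exp(-ta)\in G$, so it is tangent to the $G$-orbit $M$. The gradient of $\sqrt{c-F}$ is then also tangent to $M$. Consequently the second fundamental form of $M$ in $Q$ does not contribute to the Hessian of the restriction of $\sqrt{c-F}$ to $M$. This restriction is $\sqrt{c_2-f_a}$, so its $g_*$-Hessian is negative definite. By Remark~\ref{rem:sub}, the sublevel sets below $c_2$ are convex.

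It remains to consider $P:=P(a)$. By Theorem~\ref{th:main}, it is a connected submanifold whose tangent space is the kernel of $\Hess f_a$. This statement does not depend on the metric. The set $L\supseteq P$ of minimizers of $F$ on $Q$ is a product of projective subspaces. It is totally geodesic in $Q$, and $TL=\ker\Hess F$. At a point of $P$, the symmetric operator $\Hess F$ preserves $TM$, because $\grad F$ is tangent to $M$ and vanishes at that point. Therefore
\[
TM=TP\oplus(TM\cap TL^\perp).
\]
The second fundamental form of $P$ in $Q$ takes values in $TL\cap TP^\perp$, which is orthogonal to $TM$. So $P$ is totally geodesic in $(M,g_*)$, and hence convex.
\end{proof}

We return to an arbitrary submanifold with its induced metric.

\begin{theorem}\label{th:sym}
The induced metric of a compact connected submanifold $M\subset\R^d$ is admissible if and only if, within its affine hull, $M$ is congruent to a product of irreducible symmetric R-spaces none of which is simply connected. In this case $\sqrt{c_2(a)-f_a}$ has negative definite Hessian on $[f_a<c_2(a)]$ for every $a$.
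\end{theorem}

\begin{proof}
Projecting $a$ onto the affine hull of $M$ changes $f_a$ by a constant, so the ambient dimension plays no role. For an irreducible symmetric R-space, $\Theta$ consists of one root $\alpha$, and $2\alpha$ is not a root. The least positive index of a critical point of a Morse function $f_a$ is the least positive dimension of a Bruhat cell, which is $m_\alpha$; see \cite{DKV}. If $m_\alpha\ge2$, the space is therefore simply connected. If $m_\alpha=1$, then $H_1(M;\Z_2)\ne0$, because $f_a$ is perfect. So the space fails to be simply connected exactly when $m_\alpha=1$.

{\it Sufficiency.} A product of irreducible symmetric R-spaces is a real flag manifold, and its set $\Theta$ is the union of the sets of the factors. So Theorem~\ref{th:flag} applies. By \eqref{eq:gstar}, on each factor $g_*$ is a constant multiple of the induced metric. The two metrics thus have the same Levi-Civita connection, the same Hessian forms and the same convex sets.

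{\it Necessity.} By Theorem~\ref{th:main}, $M$ has constant principal curvatures. We prove that $\nabla\II=0$. Let $p\in M$, choose $u\in\B$ with $p_u=p$ and a wall $\eta$, and put $\zeta_0:=u\xi_\eta$. The set $P:=P(p+\zeta_0)$ is a connected nondegenerate critical manifold of dimension $\dim E^\eta_u$. By \eqref{eq:oncircle} it contains the circles \eqref{eq:circle}. These sweep out a round sphere of the same dimension, so $P$ is this sphere. In particular, $f_p|_P$ is a Morse function with exactly two critical points.

Put $F:=f_{p+\zeta_0}-f_{p+\zeta_0}(p)$ and $\zeta_1:=(1+\varepsilon)\zeta_0$, with $\varepsilon>0$ small. By \eqref{eq:interp}, $f_{p+\zeta_1}$ equals $(1+\varepsilon)F-\varepsilon f_p$ up to a constant. By the usual perturbation of a nondegenerate critical manifold, this function has exactly two critical points in a fixed small tubular neighbourhood of $P$, and both are nondegenerate. (Solve the normal part of the critical point equation by the implicit function theorem, and divide the tangential part by $\varepsilon$.) The function $(1+\varepsilon)F-\varepsilon f_p$ is positive outside that neighbourhood, zero at $p$, and negative on $P\setminus\{p\}$. So the two critical points are $p$ and the global minimizer. These properties are stable under small perturbations. Hence, for all $\zeta$ in a neighbourhood of $\zeta_1$ in $\nu_pM$, Lemma~\ref{lem:obstr} applies to $f_{p+\zeta}$ at $p$.

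For such a $\zeta$, the form $h=I-S_\zeta$ is nondegenerate of index one, and $T_\zeta(v,v,v)=0$ whenever $h(v,v)=0$. Choose linear coordinates $v=(s,y)$ with $h(v,v)=\|y\|^2-s^2$. Division by this polynomial gives
\[
T_\zeta(v,v,v)=h(v,v)\,\ell(v)+sR_2(y)+R_3(y),
\]
with $\ell$ linear. Substituting $s=\pm\|y\|$ shows that $R_2=R_3=0$. Since the principal curvatures are constant, \eqref{eq:par} and the formula for the derivative of an eigenvalue give $T_\zeta(v,v,v)=0$ for every eigenvector $v$ of $S_\zeta$. Such a vector has $h(v,v)\neq0$. So $\ell$ vanishes on a basis, and $T_\zeta=0$. As $T_\zeta$ is linear in $\zeta$ and vanishes on an open subset of $\nu_pM$, we get $\nabla\II=0$ at $p$.

By Proposition~\ref{pr:ferus}, $M$ is a product of irreducible symmetric R-spaces. By Theorem~\ref{th:flag}, each factor has $m_\alpha=1$, so none is simply connected.
\end{proof}

\begin{remark}
By the list of irreducible symmetric R-spaces and their fundamental groups \cite{Tak} (see also \cite{EHQ}), the factors in Theorem~\ref{th:sym} are the standard embeddings, at any scale, of
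\begin{gather*}
\mathrm{Gr}_k(\R^n),\qquad SO(n),\qquad U(n),\qquad U(n)/O(n),\qquad U(2n)/Sp(n),\qquad (S^k\times S^l)/\Z_2,\\
\mathrm{Gr}_2(\mathbb H^4)/\Z_2,\qquad (SU(8)/Sp(4))/\Z_2,\qquad (S^1\times E_6/F_4)/\Z_3 .
\end{gather*}
The setting of \cite{FNX19,FNX20} is $\mathrm{Gr}_1(\R^n)$.
\end{remark}

\begin{example}
The real isospectral manifolds of Example~\ref{ex:brockett} are translates of flag manifolds of $\mathfrak{sl}(n,\R)$, where all multiplicities are one. At $X=\diag(\mu_1,\dots,\mu_n)$ the metric $g_*$ is proportional to
\[
\sum_{\mu_i\ne\mu_j}\frac{\dot X_{ij}^2}{|\mu_i-\mu_j|}.
\]
In this metric, Brockett's function is quasi-convex below $c_2$ for every $A$. If there are at least three distinct $\mu_i$, then $\nabla\II\ne0$, so the Frobenius metric does not have this property. For Hermitian matrices all multiplicities are two, and no metric has it. For the Stiefel manifold of Example~\ref{ex:stiefel} we have $\fg=\mathfrak{so}(n,k)$, and $\Theta$ consists of one root of multiplicity $n-k$. So it has an admissible metric if and only if $k=n-1$.
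\end{example}

\section{Perspectives and Open Problems}\label{sec:open}

Theorem~\ref{th:sym} treats all submanifolds with the induced metric, and Theorem~\ref{th:flag} treats real flag manifolds with all metrics. We do not know which compact submanifolds have some admissible metric. By Lemma~\ref{lem:H1}, on such a submanifold all local minimizers of all $f_a$ are global. Must it be diffeomorphic to one of the flag manifolds of Theorem~\ref{th:flag}? It would also be useful to know when $g_*$ is the only admissible metric, up to metrics with the same unparametrized geodesics.

The Bunt--Motzkin theorem needs no smoothness, while our proof uses the second fundamental form and its derivatives. One may ask for the compact subsets of $\R^d$ whose sets of nearest points are convex in the induced length metric. The answer must include the compact convex sets as well as the manifolds of Theorem~\ref{th:main}.

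Finally, by Remark~\ref{rem:sub}, our theorems give explicit regions in which convexly constrained eigenvalue and Procrustes problems have a single local minimizer. We have not studied the complexity of finding it. For $g_*$ this includes the cost of computing geodesics.

\section{Conclusions}\label{sec:concl}

We have answered the question of \cite{FNX20} about other submanifolds, in the case of squared distance functions on compact manifolds. Convexity of the sets of minimizers already forces constant principal curvatures, and it then yields convexity of every $f_a$ on exactly the lower half of its first critical gap. The quasi-convexity on the whole gap that is used in \cite{FNX19,FNX20} characterizes the products of non-simply connected irreducible symmetric R-spaces. On real flag manifolds, root multiplicity is the only obstruction to obtaining it by a change of metric.

\end{document}
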